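# When is it optimal not to stir? Spherical rigidity for the Cahn-Hilliard-Brinkman system in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cahn-Hilliard-Brinkman system in a smooth bounded domain of $\mathbb R^3$, controlled only by a force on the fluid. The potential is analytic, not quadratic, bounded below and of at most quartic growth. We show that at a nonconstant equilibrium the adjoint velocity of an eigenmode can vanish only if the domain is a ball or a spherical shell and the equilibrium is radial. At every other nonconstant equilibrium, for fixed total mass, forces supported in an arbitrary open set approximately control the linearized system, and finitely many of them locally stabilize the nonlinear system at any prescribed rate. For an equilibrium initial state, we determine all time-independent targets for which the zero force can be optimal. We also prove that an unforced solution whose velocity vanishes on a time interval is stationary or radial.

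**MR Subject Classification:** 49K20, 93B05, 93D15, 35N25.

**Keywords:** adjoint velocity, optimal control, stabilization, overdetermined problem, spherical symmetry.

## §1 Introduction

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set of class $C^\infty$ with outer normal $\mathbf n$. The state system is

$$
\begin{cases}
\varphi_t+\nabla\cdot(\mathbf u\varphi)=\Delta\mu,\qquad \mu=-\Delta\varphi+f(\varphi)&\text{in }\Omega,\\
-\Delta\mathbf u+\mathbf u+\nabla p=-\varphi\nabla\mu+\mathbf v,\qquad\nabla\cdot\mathbf u=0&\text{in }\Omega,\\
\mathbf u=0,\qquad\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0&\text{on }\partial\Omega,\\
\varphi(0)=\varphi_0 .
\end{cases}\tag{1}
$$

Here $\varphi$ is the phase field, $\mu$ the chemical potential, $\mathbf u$ the velocity, $p$ the pressure and $\mathbf v$ the control. All physical constants are set to one.

Well-posedness and convergence to equilibria were studied in [1]. Li and You [2] and Xiao and Pu [3] derived first-order conditions for the distributed control problem, and [4] treats a model with curvature effects. These conditions describe an optimal force through an adjoint velocity $\vartheta$; see [3, Remark 3.1]. We ask whether $\vartheta$ can vanish identically. When it does, no force has a first-order effect on the tracking cost.

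The difficulty is that the force reaches the phase field only through $\mathbf u\cdot\nabla\varphi$. In the controllability and stabilization results known to us, a control acts directly on the phase equation or on its boundary conditions [5, 6, 7, 8, 9].

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, $L^2_0$ for the functions of zero mean, and $H^2_N=\{z\in H^2(\Omega):\partial_{\mathbf n}z=0\}$. The spaces $\mathbf H$ and $\mathbf V$ are the closures of the solenoidal test fields in $L^2$ and $H^1$. The Brinkman operator $B:\mathbf V^*\to\mathbf V$ is defined by
$$(\nabla B\mathbf g,\nabla\mathbf w)+(B\mathbf g,\mathbf w)=\langle\mathbf g,\mathbf w\rangle\qquad(\mathbf w\in\mathbf V).$$
It is symmetric and nonnegative, and it annihilates gradients.

We consider the problem of [3] with a time-independent target.

(**CP**) Minimize
$$
J(\mathbf v)=\frac{\lambda_0}2\int_0^T\|\varphi-\varphi_\Omega\|^2dt+\frac{\lambda_1}2\|\varphi(T)-\varphi_\Omega\|^2+\frac{\lambda_2}2\int_0^T\|\mathbf u\|^2dt+\frac{\lambda_3}2\int_0^T\|\mathbf v\|^2dt
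$$
over $U_{ad}=\{\mathbf v\in L^2(0,T;\mathbf H):v_{\min}\le v_i\le v_{\max}\}$, subject to (1).

Our hypotheses are as follows.

$(H_1)$ $f$ is real analytic and not affine, $|f''(r)|\le c(1+|r|)$, and $f$ has a primitive that is bounded below. An example is $f(r)=r^3-r$.

$(H_2)$ $T>0$, $\varphi_\Omega\in L^2(\Omega)$, $\lambda_i\ge0$, $\lambda_0+\lambda_1>0$, and $v_{\min}<0<v_{\max}$ are constants.

$(H_3)$ $\mathcal O\subset\Omega$ is open and nonempty, and $\mathcal C=\{\mathbf g\in C_c^\infty(\mathcal O)^3:\nabla\cdot\mathbf g=0\}$.

Under $(H_1)$, system (1) has a unique weak solution for $\varphi_0\in H^1(\Omega)$. It is bounded in $H^2$ on finite time intervals if $\varphi_0\in H^2_N$ [3, Theorems 2.1 and 3.6].

We answer the question completely at equilibria. Apart from constants, the only obstruction is spherical symmetry. No convexity, genericity or analyticity of $\partial\Omega$ is assumed. The same method determines when the velocity of an unforced solution can vanish.

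Both problems lead to two functions with parallel gradients. Symmetry theorems of this type are known for heat flow with stationary level surfaces [10] and for static Korteweg fluids [11, 12], where the level surfaces are shown to be isoparametric. Our equations give only a second-order equation for $|\nabla\varphi|^2$, so we argue at the boundary instead. Curvatures were read off boundary asymptotics in [13], and the sign of $\partial_{\mathbf n}|\nabla\varphi|^2$ on a convex boundary was used in [14]. The passage from eigenfunctions to controllability and stabilization is Fattorini's criterion [15, 16].

Section 2 proves the boundary rigidity theorem. Section 3 applies it to the adjoint system, to (**CP**) and to stabilization. Section 4 classifies the solutions without flow.

## §2 Rigidity at the boundary

**Definition 2.1.** A function on $\Omega$ is *radial* if $\Omega$ is a ball or a spherical shell with center $x_0$ and the function depends only on $|x-x_0|$. An *equilibrium* is an $H^1$ solution of $-\Delta\varphi_*+f(\varphi_*)=\mu_*$, $\partial_{\mathbf n}\varphi_*=0$, with $\mu_*$ constant.

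We use the fact that smooth solutions of analytic elliptic systems and parabolic equations are analytic in the space variables in the interior [17]. In particular, equilibria belong to $C^\infty(\overline\Omega)$ and are analytic in $\Omega$.

Fix a connected open piece $\Sigma\subset\partial\Omega$ whose principal curvatures $\kappa_1,\kappa_2$, for the inner normal, are positive. Such a piece exists near a point of $\partial\Omega$ farthest from the origin, and we shrink it when needed. Let $A$ be its second fundamental form, $H=\kappa_1+\kappa_2$ and $K=\kappa_1\kappa_2$. If $H$ and $|A|^2$ are constant, then $\Sigma$ is part of a sphere.

**Lemma 2.1.** *Let $\varphi\in C^\infty(\overline\Omega)$ be nonconstant and analytic in $\Omega$, with $\partial_{\mathbf n}\varphi=0$ on $\partial\Omega$.*

(i) *Let $\rho\in C^\infty(\overline\Omega)$ be analytic in $\Omega$, with $\nabla\varphi\times\nabla\rho=0$ in $\Omega$ and $\partial_{\mathbf n}\Delta\varphi=\partial_{\mathbf n}\Delta\rho=0$ on $\Sigma$. If $\nabla\varphi\not\equiv0$ on $\Sigma$, then $\rho$ is an affine function of $\varphi$.*

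(ii) *The function $f''(\varphi)|\nabla\varphi|^2$ is not an affine function of $\varphi$.*

(iii) *If $(x-x_0)\times\nabla\varphi=0$ in $\Omega$ for some $x_0\in\mathbb R^3$, then $\varphi$ is radial.*

*Proof.* (i) Near a point of $\Sigma$ where $\nabla\varphi\ne0$, the level surfaces of $\varphi$ cross $\Sigma$ and $\rho=g(\varphi)$. Hence $\Delta\rho=g'\Delta\varphi+g''|\nabla\varphi|^2$. Differentiating the Neumann condition tangentially gives $\partial_{\mathbf n}|\nabla\varphi|^2=-2A(\nabla\varphi,\nabla\varphi)<0$. Since $0=\partial_{\mathbf n}\Delta\rho=g''\partial_{\mathbf n}|\nabla\varphi|^2$, the function $g$ is affine on an interval. Analyticity extends the relation to $\Omega$.

(ii) The gradient vanishes where $\varphi$ attains its maximum and its minimum, also if these points lie on $\partial\Omega$. The affine function would therefore be zero. Then $f''$ would vanish on an interval, contrary to $(H_1)$.

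(iii) Put $r=|x-x_0|$. Then $\nabla\varphi=\varphi_r\nabla r$, and $\varphi_r$ is annihilated by the rotation fields about $x_0$. Suppose that $0<|\mathbf n\cdot\nabla r|<1$ on an open part of $\partial\Omega$. There $\varphi_r=0$, and some rotation field is transversal to $\partial\Omega$. Thus $\nabla\varphi=0$ on an open subset of $\Omega$, which is impossible.

Hence $|\mathbf n\cdot\nabla r|\in\{0,1\}$ on $\partial\Omega\setminus\{x_0\}$. Each boundary component remains connected after removing $x_0$, and the value is $1$ at its farthest point from $x_0$. So every component is a sphere centered at $x_0$. □

The next lemma is a uniqueness statement of Holmgren type. It applies in particular to functions independent of $t$.

**Lemma 2.2.** *Let $z,\theta$ be $H^2(\Omega)$-valued and holomorphic near the disc $|t-t_0|\le r$. Suppose that*
$$|\Delta z|+|\Delta\theta|\le C(|z|+|\theta|+|z_t|)\ \text{ in }\Omega,\qquad z=\theta=\partial_{\mathbf n}z=\partial_{\mathbf n}\theta=0\ \text{ on }\Sigma .$$
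*If $z(t_0)$ is analytic in $\Omega$, then $z(t_0)=0$.*

*Proof.* Fix $x_1\in\Sigma$ and put $\psi(x)=(x-x_1)\cdot\mathbf n(x_1)$. In a small ball centered at $x_1$, strict convexity gives $\psi<0$ on $\overline\Omega\setminus\{x_1\}$. Let $\chi$ be a cutoff in this ball, equal to one near $x_1$. Then $\psi\le-\epsilon<0$ on $\overline\Omega\cap\operatorname{supp}\nabla\chi$.

For $v\in H^2$ supported in the ball, put $w=e^{\tau\psi}v$. Then
$$\|e^{\tau\psi}\Delta v\|^2=\|(\Delta+\tau^2)w\|^2+4\tau^2\|\nabla\psi\cdot\nabla w\|^2\ge c\tau^2\|w\|^2 .$$
Apply this to the zero extensions of $\chi z$ and $\chi\theta$, and set
$$m(\varrho)=\sup_{|t-t_0|\le\varrho}\big(\|e^{\tau\psi}\chi z\|+\|e^{\tau\psi}\chi\theta\|\big).$$
Estimating $z_t$ by Cauchy's inequality, we obtain
$$m(\varrho)\le C\tau^{-1}\big(m(\varrho)+\delta^{-1}m(\varrho+\delta)+e^{-\epsilon\tau}\big)\qquad(\varrho+\delta\le r).$$
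For large $\tau$ and $\delta=4C/\tau$, this gives $m(\varrho)\le\frac12m(\varrho+\delta)+e^{-\epsilon\tau}$. Since $m(r)$ is bounded uniformly in $\tau$, iteration yields $m(0)\le Ce^{-\epsilon'\tau}$ with $\epsilon'>0$. So $z(t_0)$ vanishes near $x_1$, and hence in $\Omega$. □

We shall meet two resonant cases, which the following lemma excludes. In this lemma all differential operators are those of the surface.

**Lemma 2.3.** *No open piece of $\Sigma$ has either of the following properties.*

(a) *$\nabla H\ne0$ and, for some constants $\ell,\beta>0$, the function $|A|^2+\ell H^2$ is affine in $H$, while $\Delta H$ and $A:\nabla^2H-\beta|\nabla H|^2$ are polynomials in $H$.*

(b) *$H$ is constant, $\nabla|A|^2\ne0$, and $\Delta|A|^2$ is a polynomial of degree at most two in $|A|^2$.*

*Proof.* (a) Put $q=\kappa_1-\kappa_2$ and $k=2\ell+1$. Then
$$q^2=2|A|^2-H^2=k\big(r^2-(H-H_0)^2\big)$$
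with constants $H_0$ and $r>0$. We may assume $q\ne0$. With primes denoting $d/dH$, we have $qq''+q'^2=-k$. The function
$$\Theta(H)=\exp\Big(-\int\frac{dH}q\Big)=\exp\Big(\mp k^{-1/2}\arcsin\frac{H-H_0}r\Big)$$
has infinitely many branches, so it is not algebraic. We show that it would have to be.

Let $e_1,e_2$ be a principal frame, $y_i=e_iH$, and $\gamma_i=\langle\nabla_{e_i}e_1,e_2\rangle$. The Codazzi equations give
$$\gamma_1=\frac{(1+q')y_2}{2q},\qquad\gamma_2=\frac{(1-q')y_1}{2q},$$
$$|\nabla A|^2=(1-q'+q'^2)y_1^2+(1+q'+q'^2)y_2^2 .$$
Simons' identity $\frac12\Delta|A|^2=|\nabla A|^2+A:\nabla^2H+Kq^2$ and the hypotheses now yield
$$a_1y_1^2+a_2y_2^2=R(H),\qquad a_{1,2}=b\mp q'+q'^2>0,\qquad b=1+\ell+\beta,\tag{2}$$
where $R$ is a polynomial. The hypotheses also show that, up to algebraic functions of $H$, the Hessian entries $H_{11}$ and $-H_{22}$ equal $\beta(y_1^2+y_2^2)/q$.

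Differentiate (2) along $e_1$ and $e_2$, using
$$e_1y_1=H_{11}+\gamma_1y_2,\qquad e_1y_2=H_{12}-\gamma_1y_1,$$
$$e_2y_1=H_{12}+\gamma_2y_2,\qquad e_2y_2=H_{22}-\gamma_2y_1 .$$
Eliminating $H_{12}$ and writing $Z=a_1'y_1^2+a_2'y_2^2-R'$, we obtain
$$a_1y_1^2\big[2a_1H_{11}-4q'\gamma_1y_2+Z\big]-a_2y_2^2\big[2a_2H_{22}-4q'\gamma_2y_1+Z\big]=0 .$$
Substitute $y_1^2=a_2X$ and $y_2^2=R/a_2-a_1X$. The result is a quadratic equation for $X$ whose coefficients are algebraic in $H$. Since $2b=k+1+2\beta$, its leading coefficient is
$$\frac{4a_1a_2}q\Big[-2\beta q'^2-q'^2(1-b-q'^2)-(k+q'^2)(q'^2-b)\Big]=\frac{4a_1a_2kb}q\ne0 .$$
On a smaller piece, therefore, $y_1$ and $y_2$ are algebraic functions of $H$, and each is either identically zero or nowhere zero.

If $y_1y_2\neq0$, then $e_1y_2-e_2y_1=-y_1y_2/q$ shows that $y_2/y_1$ is a nonzero multiple of $\Theta$. This is a contradiction.

If $y_2\equiv0$, then $y_1\neq0$ and $\gamma_1=0$. The Codazzi and Gauss equations read $e_1\kappa_2=q\gamma_2$ and $e_1\gamma_2=-K-\gamma_2^2$. Thus the positive algebraic function $Y=\kappa_2^2+\gamma_2^2$ satisfies $e_1Y=-2\gamma_2Y$, that is, $Y'/Y=(q'-1)/q$. So $Y/q$ is a nonzero multiple of $\Theta$, again a contradiction. The case $y_1\equiv0$ is symmetric.

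(b) Put $z=(\kappa_1-\kappa_2)^2>0$ and $v=\log z$. For constant $H$, Simons' identity becomes
$$P:=\Delta v=4K=H^2-z .$$
The hypothesis then gives $N:=|\nabla v|^2=\Delta z/z-P=az+b+c/z$ with constants $a,b,c$.

The integral curves of $e=\nabla v/\sqrt N$ are geodesics, so $e(\operatorname{div}e)+(\operatorname{div}e)^2+K=0$. With primes now denoting $d/dv$, we have $\operatorname{div}e=(P-N'/2)/\sqrt N$, and hence
$$2KN+N(2P'-N'')+(2P-N')(P-N')=0 .$$
The coefficients of $z^2$, $z$ and $z^{-1}$ give successively $a=-4$, $b=-4H^2$ and $H^2c=0$. Since $H>0$, we get $N=-4z-4H^2<0$, which is absurd. □

We next fix coordinates. Let $s\ge0$ be smooth near $\Sigma$ in $\overline\Omega$, with $s=0$ and $|\nabla s|=1$ on $\Sigma$. Following $\nabla s/|\nabla s|^2$ identifies a collar of $\Sigma$ with $\Sigma\times[0,\epsilon)$. Put
$$W=|\nabla s|^2\sim1+\sum_{j\ge1}W_js^j,\qquad V=W^{-1/2}\sim1+\sum_{j\ge1}V_js^j .$$
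In general, $[F]_j$ denotes the coefficient of $s^j$ in the Taylor series of $F$. The symbols $A(s),H(s),\nabla_s,\Delta_s$ refer to the level surfaces of $s$.

These surfaces move with normal speed $V$. The standard variation formulas [18] are
$$
\begin{gathered}
\partial_sA(s)=\nabla_s^2V+VA(s)^2,\qquad\partial_sH(s)=\Delta_sV+V|A(s)|^2,\\
\dot\Delta:=\partial_s\Delta_s|_{s=0}=2A:\nabla_0^2+\nabla_0H\cdot\nabla_0 ,
\end{gathered}\tag{3}
$$
where $A(s)$ is regarded as an endomorphism. The Euclidean Laplacian is
$$\Delta F=WF_{ss}+(\Delta s)F_s+\Delta_sF-\frac{\nabla_sW\cdot\nabla_sF}{2W},\qquad\Delta s=\tfrac12\partial_sW-H(s)\sqrt W .\tag{4}$$
For $\eta=\Delta(s^2/2)=W+s\Delta s$, it follows that
$$(1+\tfrac j2)W_j=[H(s)\sqrt W]_{j-1}+[\eta]_j .\tag{5}$$
If $[\eta]_1=0$, then
$$W_1=\tfrac23H,\qquad 2W_2=|A|^2+\tfrac13H^2+[\eta]_2 .\tag{6}$$
So $\Sigma$ is spherical if, in addition, $W_1$, $W_2$ and $[\eta]_2$ are constant.

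**Theorem 2.1.** *Let $f$ be analytic and not affine. Let $\varphi,\rho\in C^\infty(\overline\Omega)$ satisfy $\nabla\varphi\times\nabla\rho=0$ and $\Delta\varphi=f(\varphi)-c_1\rho-c_0$ with constants $c_0,c_1$. Suppose that*
$$\nabla\varphi=0,\qquad\Delta\varphi\ne0,\qquad\partial_{\mathbf n}\rho=\partial_{\mathbf n}\Delta\rho=0\qquad\text{on }\Sigma .$$
*Then $\rho=g(\varphi)$ and $\Delta\varphi=h(\varphi)$ near $\Sigma$. If $(\Delta-h'(\varphi))\Delta\rho$ is also a function of $\varphi$ there, and $\nabla\rho$ does not vanish to infinite order on $\Sigma$, then $\Sigma$ is part of a sphere.*

*Proof.* **Step 1: an equation for $W$.** The function $\varphi$ has a constant value $c$ on $\Sigma$, and $\sqrt{|\varphi-c|}$ is a smooth defining function of $\Sigma$. Both $\rho$ and $\Delta\varphi$ are smooth functions of it. After an affine change of $\varphi$, and the corresponding change of $f$, we may assume that $\varphi=s^2/2$ and $h(0)=1$.

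The conditions $\partial_{\mathbf n}\rho=\partial_{\mathbf n}\Delta\varphi=\partial_{\mathbf n}\Delta\rho=0$ show that the Taylor series of $\rho$ in $s$ has no terms $s$ and $s^3$. Since $d/d\varphi=s^{-1}\partial_s$, the functions $g',g'',h',h''$ are smooth in $s$, and (6) holds with $\eta=h$.

Put $w=|\nabla\varphi|^2=s^2W$. The chain rule gives
$$(\Delta-h')\Delta\rho=g''\Delta w+2g'''\nabla\varphi\cdot\nabla w+g''''w^2+(2g'''h+g''h'+g'h'')w+g''h^2 .$$
Write $D=s\partial_s$ and $Q=\Delta_sW-|\nabla_sW|^2/(2W)$. By (4) and $\Delta s=(h-W)/s$, the expression
$$
\begin{aligned}
&g''\big[WD(D+2)W+h(D+2)W+s^2h'W+s^2Q\big]\\
&\quad+2(Dg'')\big[W(D+2)W+hW\big]+\big(D(D-2)g''\big)W^2+s^2g'h''W
\end{aligned}\tag{7}
$$
is a function of $s$ alone. Moreover,
$$[Q]_0=0,\qquad[Q]_1=\Delta_0W_1,\qquad[Q]_2=\Delta_0W_2+\dot\Delta W_1-\tfrac12|\nabla_0W_1|^2 .$$

Suppose first that $s^2g'h''$ vanishes at $s=0$ to a finite order smaller than that of $g''$. Divide (7) by $s^2g'h''$. All terms other than $W$ acquire a factor $s$. The coefficients of $s$ and $s^2$ show successively that $W_1$ and $W_2$ are constant, and we are done. This includes the case where $g''$ vanishes to infinite order, because $g'$ and $h''=f''-c_1g''$ then have finite order.

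Otherwise $g''$ has a finite order $n\ge0$ and $s^2g'h''/g''$ is smooth. Divide (7) by $g''$ and put $P(j)=(j+n)(j+n+2)$. The coefficient of $s^j$ gives
$$\Lambda_jW_j+\sum_{i=1}^{j-1}P(i)W_iW_{j-i}+[Q]_{j-2}=R_j,\qquad\Lambda_j=P(j)+j+\text{const}.\tag{8}$$
Here $R_j$ is a polynomial in $W_1,\dots,W_{j-1}$ of weight less than $j$, where $W_i$ has weight $i$. Note that
$$\Lambda_j-\Lambda_i=(j-i)(j+i+2n+3),$$
and that $\Lambda_j=(j+1)(j+2)$ when $n=0$.

**Step 2: $H$ is constant.** Suppose that $\nabla_0H\ne0$ on a piece of $\Sigma$. By (6) and (8), $\Lambda_1=0$. Therefore
$$\Lambda_2=2(n+3),\qquad\Lambda_3=2(2n+7),\qquad\Lambda_4=6(n+4).$$
Use (8) with $j=2$, together with (6), $V_1=-H/3$ and $V_2=-\frac12W_2+\frac38W_1^2$. Up to affine functions of $H$, we find
$$W_2=-\tfrac{2(n+1)}9H^2,\qquad V_2=\tfrac{2n+5}{18}H^2,\qquad|A|^2=-\ell H^2,\qquad\ell=\tfrac{4n+7}9 .$$

Let $\simeq$ denote equality modulo polynomials in $H$. Then $\operatorname{tr}A^j\simeq0$ for all $j$. By (3) and (5),
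$$2[H(s)]_2\simeq-\tfrac13\Delta_0H,\qquad W_3\simeq-\tfrac1{15}\Delta_0H .$$
Equation (8) with $j=3$ becomes $-\frac{4(n+1)}{15}\Delta_0H\simeq0$. Hence $\Delta_0H$, $[H(s)]_2$ and $W_3$ are polynomials in $H$.

Put $G=|\nabla_0H|^2$ and $E=A:\nabla_0^2H$. Then $\Delta_0H^2\simeq2G$ and $\dot\Delta H=2E+G$. Using (3) and (5) again,
$$9W_4\simeq3[H(s)]_3\simeq\Delta_0V_2+\dot\Delta V_1+A:\nabla_0^2V_1\simeq\tfrac{2(n+1)}9G-E,$$
while $[Q]_2\simeq\frac43E-\frac{4n}9G$. Thus (8) with $j=4$ gives
$$E\simeq\beta G,\qquad\beta=\frac{2(n^2+2n+4)}{9(n+2)}>0 .$$
This contradicts Lemma 2.3(a).

**Step 3: $|A|^2$ is constant.** Suppose that $\nabla_0|A|^2\ne0$ on a piece of $\Sigma$. Now $W_1$ is constant and $W_2=\frac12|A|^2+\text{const}$. By (8), $\Lambda_2=0$. Hence $n>0$ and $\Lambda_4=2(2n+9)$.

By (3) and (5), the quantities $[H(s)]_1$, $[H(s)]_2$ and $W_3$ are affine in $|A|^2$. Modulo polynomials of degree at most two in $|A|^2$, the same formulas give
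$$9W_4\equiv\Delta_0V_2=-\tfrac12\Delta_0W_2 .$$
Since $[Q]_2=\Delta_0W_2$, equation (8) with $j=4$ becomes $-\frac{2n}9\Delta_0W_2\equiv0$. This contradicts Lemma 2.3(b). □

## §3 The optimal control problem at an equilibrium

Assume $(H_1)$–$(H_3)$. Eliminating the velocity turns (1) into
$$\varphi_t+\Delta^2\varphi=\Delta f(\varphi)+\nabla\varphi\cdot B(\Delta\varphi\nabla\varphi-\mathbf v),\qquad\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\Delta\varphi=0 .\tag{9}$$
The right-hand side is an analytic map $H^2_N\times\mathbf H\to L^2_0$. Indeed, $H^2$ is an algebra, and $\Delta\varphi\nabla\varphi\in L^{3/2}\subset\mathbf V^*$.

Let $\varphi_*$ be an equilibrium. The linearization of (9) in the direction of a force $\mathbf h$ is
$$\omega_t+\mathcal A\omega=-\nabla\varphi_*\cdot B\mathbf h,\qquad\mathcal A=ML,\tag{10}$$
where, with Neumann conditions,
$$L\omega=-\Delta\omega+f'(\varphi_*)\omega,\qquad M\theta=-\Delta\theta+\nabla\varphi_*\cdot B(\theta\nabla\varphi_*).$$
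On $L^2_0$, the operator $\mathcal A$ is a lower-order perturbation of $\Delta^2$, so it is sectorial with compact resolvent.

The operator $M$ is symmetric and coercive on $Y=H^1\cap L^2_0$. Give $Y^*$ the scalar product $\langle\cdot,M^{-1}\cdot\rangle$. Then $\mathcal A$ is the self-adjoint operator associated with the form of $L$ on $Y$. It has real eigenvalues $\sigma_k\to+\infty$, with eigenfunctions $\omega_k$ that are orthonormal in $Y^*$ and complete in $Y$.

Put $\rho_k=M^{-1}\omega_k$ and $\vartheta_k=B(\varphi_*\nabla\rho_k)$. Then $(\rho_k,\omega_k,\vartheta_k)$ solves the eigenvalue problem for the adjoint system of [3]:
$$
\begin{cases}
\xi=-\Delta\rho-\vartheta\cdot\nabla\varphi_*,\qquad\vartheta=B(\varphi_*\nabla\rho),\\
-\Delta\xi+f'(\varphi_*)\xi=\sigma\rho+c,\qquad\partial_{\mathbf n}\rho=\partial_{\mathbf n}\xi=0,
\end{cases}\tag{11}
$$
where $c$ is a constant. Solutions of (10) satisfy
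$$\frac d{dt}(\omega,\rho_k)+\sigma_k(\omega,\rho_k)=(\mathbf h,\vartheta_k).\tag{12}$$

**Theorem 3.1.** *Let $\varphi_*$ be a nonconstant equilibrium, and let $(\rho,\xi,\vartheta)$ be a real solution of (11) with $\rho$ nonconstant. If $(\mathbf g,\vartheta)=0$ for every $\mathbf g\in\mathcal C$, then $\varphi_*$ and $\rho$ are radial.*

*Proof.* Write $-\Delta\vartheta+\vartheta+\nabla\pi=-\rho\nabla\varphi_*$, so that $\Delta\pi=-\nabla\cdot(\rho\nabla\varphi_*)$. Then $(\rho,\xi,\vartheta,\pi)$ solves an analytic elliptic system with principal part $\Delta$. It is smooth in $\overline\Omega$ and analytic in $\Omega$.

By hypothesis $\operatorname{curl}\vartheta=0$ in $\mathcal O$, hence in $\Omega$. Since $\vartheta\in\mathbf V$, this implies $\vartheta=0$. Consequently,
$$\nabla\varphi_*\times\nabla\rho=0,\qquad(\Delta-f'(\varphi_*))\Delta\rho=\sigma\rho+c,\qquad\partial_{\mathbf n}\rho=\partial_{\mathbf n}\Delta\rho=0.\tag{13}$$

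Suppose that $\nabla\varphi_*\not\equiv0$ on $\Sigma$. By Lemma 2.1(i), $\rho=a\varphi_*+b$ with $a\ne0$. Then (13) gives $af''(\varphi_*)|\nabla\varphi_*|^2=\sigma\rho+c$, contrary to Lemma 2.1(ii).

Thus $\nabla\varphi_*=0$ on $\Sigma$, and $\varphi_*$ has a constant value $c_*$ there. We have $\Delta\varphi_*=f(c_*)-\mu_*\ne0$ on $\Sigma$, since otherwise Lemma 2.2 would give $\varphi_*\equiv c_*$.

If $\nabla\rho$ vanished to infinite order on $\Sigma$, the boundary value $\rho_\Sigma$ would satisfy $\sigma\rho_\Sigma+c=0$. Lemma 2.2 with $z=\rho-\rho_\Sigma$ and $\theta=\Delta\rho$ would then make $\rho$ constant. So Theorem 2.1 applies with $c_1=0$, and $\Sigma$ lies on a sphere with some center $x_0$.

For a rotation field $X$ about $x_0$, the function $z=X\cdot\nabla\varphi_*$ solves $\Delta z=f'(\varphi_*)z$ and has zero Cauchy data on $\Sigma$. Hence $z=0$ by Lemma 2.2, and $\varphi_*$ is radial by Lemma 2.1(iii). Since $\nabla\varphi_*\neq0$ on a dense set, (13) shows that $\rho$ is radial too. □

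Define
$$
\mathcal N=\begin{cases}
L^2_0&\text{if }\varphi_*\text{ is constant},\\
\{z\in L^2_0:z\text{ is radial}\}&\text{if }\varphi_*\text{ is radial and nonconstant},\\
\{0\}&\text{otherwise.}
\end{cases}
$$

**Theorem 3.2.** *Let $\omega$ solve (10) with $\omega(0)=0$. As $\mathbf h$ ranges over $C_c^\infty(0,T)\otimes\mathcal C$, the states $\omega(T)$ form a dense subspace of the orthogonal complement of $\mathcal N$ in $L^2_0$. Arbitrary forces in $L^2(0,T;\mathbf H)$ give the same closure.*

*Proof.* If $\varphi_*$ is constant, then $\omega=0$. If $\varphi_*$ is radial, then $\mathcal A$ commutes with rotations. For radial $z$, the field $z\nabla\varphi_*$ is a gradient, so $(z,\nabla\varphi_*\cdot B\mathbf h)=0$. The rotational average of $\omega$ therefore solves the homogeneous equation and vanishes. In all cases, $\omega(t)\perp\mathcal N$ for every force.

For $z\in L^2_0$ and $\mathbf g\in\mathcal C$, put
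$$m_{\mathbf g}(\tau)=-\big(z,e^{-\tau\mathcal A}(\nabla\varphi_*\cdot B\mathbf g)\big)=\sum_ke^{-\sigma_k\tau}(z,\omega_k)(\mathbf g,\vartheta_k).$$
The series converges absolutely for $\tau>0$. For $\mathbf h=\alpha(t)\mathbf g$,
$$(z,\omega(t))=\int_0^t\alpha(t')\,m_{\mathbf g}(t-t')\,dt' .\tag{14}$$
It remains to show that $z\in\mathcal N$ if every $m_{\mathbf g}$ vanishes on $(0,T)$. We may assume that $\varphi_*$ is nonconstant.

By analyticity and uniqueness of Dirichlet series, each spectral component
$$z^\sigma=\sum_{\sigma_k=\sigma}(z,\omega_k)\rho_k$$
has an adjoint velocity orthogonal to $\mathcal C$. If $\varphi_*$ is not radial, Theorem 3.1 gives $z^\sigma=0$ for all $\sigma$, so $z=0$ by completeness. If $\varphi_*$ is radial, every $z^\sigma$ is radial. The maps $z\mapsto z^\sigma$ commute with rotations, so $z$ is radial by completeness. □

We can now say when it is optimal not to stir.

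**Theorem 3.3.** *Let $\varphi_0=\varphi_*$ be an equilibrium, and let $z$ be the mean-free part of $\varphi_*-\varphi_\Omega$.*

(i) *If $z\notin\mathcal N$, then for all $\lambda_2,\lambda_3\ge0$ there are arbitrarily small smooth admissible forces, supported in $\mathcal O$, with $J(\mathbf v)<J(0)$.*

(ii) *If $z\in\mathcal N$, then $\mathbf v=0$ is the unique solution of (**CP**) for all sufficiently large $\lambda_3$.*

*Proof.* Apply the implicit function theorem to (9) in $H^1(0,T;L^2)\cap L^2(0,T;H^4)$, with the boundary conditions of (9). The linearization is invertible by maximal $L^2$ regularity. Hence the state depends smoothly on $\mathbf v\in L^2(0,T;\mathbf H)$ near zero, and
$$DJ(0)\mathbf h=\lambda_0\int_0^T(z,\omega(t))\,dt+\lambda_1(z,\omega(T)).$$

(i) Suppose that this vanishes for all $\mathbf h=\alpha\mathbf g$ with $\alpha\in C_c^\infty(0,T)$ and $\mathbf g\in\mathcal C$. By (14),
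$$\lambda_1m_{\mathbf g}(\tau)+\lambda_0\int_0^\tau m_{\mathbf g}=0\qquad(0<\tau<T).$$
This forces $m_{\mathbf g}=0$, so $z\in\mathcal N$ by the preceding proof. Thus, when $z\notin\mathcal N$, some such $\mathbf h$ is a descent direction. Its small multiples are admissible.

(ii) Here $DJ(0)=0$. Write $|\!|\!|\mathbf v|\!|\!|$ for the norm in $L^2(0,T;\mathbf H)$. There are $C,\delta>0$, independent of $\lambda_3$, such that
$$J(\mathbf v)-J(0)\ge(\tfrac{\lambda_3}2-C)\,|\!|\!|\mathbf v|\!|\!|^2\qquad\text{for }|\!|\!|\mathbf v|\!|\!|\le\delta .$$
For all other $\mathbf v$ we have $J(\mathbf v)\ge\lambda_3\delta^2/2$, which exceeds $J(0)$ when $\lambda_3$ is large. □

**Theorem 3.4.** *For an equilibrium $\varphi_*$, the following are equivalent.*

(i) *$\varphi_*$ is neither constant nor radial.*

(ii) *For every $\delta>0$ there are finitely many $\mathbf g_j\in\mathcal C$ and $z_j\in L^2_0$ such that, under the feedback $\mathbf v=\sum_j(\varphi-\varphi_*,z_j)\mathbf g_j$,*
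$$\|\varphi(t)-\varphi_*\|_{H^2}\le Ce^{-\delta t}\|\varphi_0-\varphi_*\|_{H^2}\qquad(t\ge0)$$
*for all $\varphi_0\in H^2_N$ sufficiently close to $\varphi_*$ and with the same mean.*

*Proof.* Assume (i). Consider the finitely many equations (12) with $\sigma_k\le\delta$. By Theorem 3.1, no nonzero element of an eigenspace has an adjoint velocity orthogonal to $\mathcal C$. So finitely many $\mathbf g_j$ make this finite system satisfy the Hautus rank condition. Pole placement gives a feedback, depending only on these coordinates, under which they decay at a rate greater than $\delta$.

The full linearized closed-loop operator has compact resolvent. Each of its eigenvalues belongs to the finite closed-loop system or is some $\sigma_k>\delta$. The nonlinear remainder in (9) is quadratically small from $H^2_N$ to $L^2_0$. The principle of linearized stability for sectorial operators [19, Theorem 5.1.1] gives (ii).

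If (i) fails, we can choose an eigenfunction with $\vartheta_k=0$: any one in the constant case, and a radial one in the radial case. By (12), the coordinate $(\omega,\rho_k)$ is a multiple of $e^{-\sigma_kt}$ under every feedback. The estimate in (ii) passes to the linearized closed loop by differentiation in $\varphi_0$. It therefore fails for $\delta>\sigma_k$. □

## §4 Solutions without flow

Theorem 3.1 has a counterpart for the state system: a mixture that is not in equilibrium sets the fluid in motion unless it is spherically symmetric.

**Theorem 4.1.** *Assume $(H_1)$, and let $\mathbf v=0$ and $\varphi_0\in H^1(\Omega)$. Then $\mathbf u=0$ on $\Omega\times I$ for some nonempty open interval $I\subset(0,\infty)$ if and only if $\varphi_0$ is an equilibrium or is radial.*

*Proof.* Radial data give radial solutions by uniqueness. For these, and for equilibria, $\varphi\nabla\mu$ is a gradient and $\mathbf u=0$.

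Conversely, let $\mathbf u=0$ on $\Omega\times I$. Since $\varphi(t)\in H^2_N$ for almost every $t$, the solution is a strong solution of (9) for $t>0$. Solutions of sectorial equations with analytic nonlinearity are analytic in time [19, Corollary 3.4.6]. Thus $t\mapsto\varphi(t)\in H^2_N$ is analytic on $(0,\infty)$.

On $I$ we have $\varphi_t=\Delta\mu$ and $\nabla\varphi\times\nabla\mu=0$. Elliptic regularity makes $\varphi$ locally holomorphic in $t$ with values in every $H^k$, and $\varphi(t)$ is analytic in $\Omega$ by [17].

If $\varphi_t\equiv0$, then $\varphi_0$ is an equilibrium. Otherwise we shrink $I$ so that $\varphi_t(t)\ne0$ for every $t\in I$. Then $\varphi(t)$ and $\mu(t)$ are nonconstant.

Let $\partial$ be $\partial_t$ or differentiation along a rotation field. The pair $(z,\theta)=(\partial\varphi,\partial\mu)$ satisfies
$$\Delta z=f'(\varphi)z-\theta,\qquad\Delta\theta=z_t .\tag{15}$$
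So Lemma 2.2 applies to it whenever its Cauchy data vanish on $\Sigma$ during a time interval.

**Step 1: $\nabla\varphi=0$ on $\Sigma\times I$.** If not, Lemma 2.1(i) gives $\mu=a(t)\varphi+b(t)$ on a subinterval, with $a,b$ smooth and $a\ne0$. Differentiate $\Delta\varphi=f(\varphi)-a\varphi-b$ in time and use $\varphi_t=a\Delta\varphi$. This yields
$$af''(\varphi)|\nabla\varphi|^2=-a'\varphi-b',$$
contrary to Lemma 2.1(ii). Hence $\varphi=c(t)$ on $\Sigma$.

**Step 2: a piece of $\Sigma$ is spherical.** Suppose first that $\Delta\varphi\not\equiv0$ on $\Sigma\times I$, and shrink both sets so that it never vanishes there. As in Theorem 2.1, $\mu$ and $\Delta\varphi=h(\varphi,t)$ are functions of $(\varphi,t)$ near $\Sigma$. In particular, $\mu(t)$ is constant on $\Sigma$. Differentiation in time inside the collar gives
$$(\Delta-h_\varphi)\Delta\mu=h_t(\varphi,t).$$
Moreover, $\partial_{\mathbf n}\Delta\mu=\partial_{\mathbf n}\varphi_t=0$.

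If $\nabla\mu$ vanished to infinite order on $\Sigma$ for all $t\in I$, so would $\varphi_t=\Delta\mu$. Then (15) and Lemma 2.2 would give $\varphi_t=0$. So Theorem 2.1 applies at some time, with $\rho=\mu$ and $c_1=1$.

Suppose next that $\Delta\varphi=0$ on $\Sigma\times I$. Since also $\partial_{\mathbf n}\Delta\varphi=0$, we have $\varphi=c(t)+O(d^4)$, where $d$ is the distance to $\Sigma$. Also $\mu=f(c(t))$ on $\Sigma$. If $c'\equiv0$, Lemma 2.2 again gives $\varphi_t=0$. So fix a time with $c'\ne0$, and define $s$ by
$$\mu-f(c)=c's^2/2 .$$
Because $\Delta\mu=\varphi_t=c'+O(d^4)$, this is a smooth defining function with $\eta=\Delta(s^2/2)=1+O(s^4)$.

Both $\varphi=\Phi(s)$ and $\Delta\varphi=f(\varphi)-\mu$ are functions of $s$, and $\Phi=c-c's^4/24+O(s^5)$. In the identity
$$\Delta\varphi=(\Phi''-\Phi'/s)W+(\Phi'/s)\eta,$$
the coefficient of $W$ vanishes to order exactly two. Hence $W$ is a function of $s$ up to $O(s^4)$. By (6), $\Sigma$ is spherical.

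**Step 3: symmetry.** In both cases $\varphi(t)$ and $\mu(t)$ are constant on the spherical piece $\Sigma$ and have zero normal derivatives there, for all $t$ in an interval. Their derivatives along rotations about its center therefore have zero Cauchy data. By (15) and Lemmas 2.2 and 2.1(iii), $\varphi(t)$ is radial on that interval. Analyticity in time extends this to all $t>0$, and weak continuity extends it to $\varphi_0$. □

**Remark 4.1.** (1) For $f(r)=r^3-r$, nonconstant equilibria exist whenever the first positive Neumann eigenvalue of $-\Delta$ is less than one. Minimizers of the free energy with zero mean are examples. If $\Omega$ is neither a ball nor a spherical shell, every nonconstant equilibrium, however unstable, has the property in Theorem 3.4(ii).

(2) Theorem 4.1 needs both the nonlinearity of $f$ and the smoothness of $\partial\Omega$. For $f(r)=r$, every Neumann eigenfunction generates a solution without flow. In a rectangular box, so does every datum that depends on one coordinate.

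(3) The results of Section 3 concern equilibria. We do not determine when the adjoint velocity can vanish along a time-dependent state.
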